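# A square-root law for recovering a convex class under bounded errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two disjoint classes $\Omega_0,\Omega_1$ partition the cube $[0,1]^k$, $k\ge2$, and the points of a learning sample are observed with an additive error whose density has a bounded support $D$. The a priori density and the error density are known and lie between positive constants on their supports. The class $\Omega_0$ is convex, with a positively curved boundary of smoothness $\beta\ge2$.

We construct a classifier that recovers $\Omega_0$ at the rate $n^{-\beta/(2(\beta+k-1))}$, the square root of the optimal rate without errors. This holds if $D$ has a smooth boundary, if $D$ is any plane convex body, or if the error is uniform on a simple polytope. For smooth $D$ the rate $n^{-1/(k+1)}$ holds over all convex classes. No bounded error density with bounded support admits a better exponent. If $D$ is also convex and the densities are Lipschitz on their supports, the rates above are exactly minimax. The law has exceptions: for the uniform error on a cylinder in $\mathbb R^3$ the minimax rate is $n^{-\beta/(2\beta+5)}$, slower than for both the ball and the cube.

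## 1. Introduction

In many classification problems the class of an object is determined by its true characteristics, while only inaccurate measurements of them are recorded. Zalessky and Lukashevich [16] modelled this by treating the classes as disjoint sets whose points are observed with a random error. They proved convergence of a maximum a posteriori estimator for finite-dimensional families of sets and strictly positive error densities. They left open the case of densities with bounded support, and noted that it needs other methods. This case includes errors confined to a tolerance region, such as independent uniform errors in the coordinates.

Without errors, a set with a boundary of smoothness $\beta$ is recovered in measure at the rate $n^{-\beta/(\beta+k-1)}$, and a convex set at the rate $n^{-2/(k+1)}$ [4, 7, 11]. Gaussian errors lead to logarithmic rates for convex sets [5]. Loustau and Marteau [9, 10] studied discriminant analysis when the characteristic function of the error decays like a power, and their rates depend on that power. Uniform errors have been treated for a threshold on the line [12] and for density estimation [1, 15]. The edge of the support of the observations was used in [6] to estimate a curve under bounded errors.

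In this paper we find the minimax rates for convex classes under the main types of bounded errors. In these cases the answer is a square-root law: *$n$ observations with errors are worth $\sqrt n$ exact observations.* Theorem 3.1 gives the upper bounds. Theorem 3.2 shows that no bounded error density with bounded support does better, up to a logarithm. Theorem 3.3 removes the logarithm under regularity conditions.

The rate is not governed by the characteristic function. For uniform errors on a ball, a cylinder and a cube in $\mathbb R^3$, it decays in generic directions with the powers $2$, $5/2$ and $3$. Yet the ball and the cube give the same rate, and the cylinder gives a slower one (Theorem 3.4).

The reason for the law is geometric. The density of class 0 at $x$ is comparable with the volume of $\Omega_0\cap(x-D)$, so the set $x-D$ acts as a probe. Where the probe barely touches $\Omega_0$, it examines a small piece of the boundary, and the rest of the class adds no statistical noise. This uses the disjointness of the classes, which is the basic assumption of [16]. Under the regularity conditions, any fixed fraction of wrong labels destroys the law (Theorem 3.4).

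The reductions to testing are the standard ones of Le Cam, Birgé and Assouad [2, 8, 14]. Our contribution is the pair of geometric estimates, from below and from above, for the Hellinger distance.

## 2. Description of the classifier

Let $\Omega=[0,1]^k$, $k\ge2$, and $\Omega_1=\Omega\setminus\Omega_0$. The a priori probability $\mu$ on $\Omega$ has a known density $p$ lying between two positive constants. Let $Y_i$ have the law $\mu$, let $Z_i$ have a known density $f$, and let all these vectors be independent. The learning sample is
$$(X_i,\xi_i),\quad i=1,\dots,n,\qquad X_i=Y_i+Z_i,\qquad \xi_i=\ell\ \text{ if } Y_i\in\Omega_\ell .$$
This is the model of [16] with the kernel $f(x-y)$ and class frequencies $\mu(\Omega_\ell)$. For a family $\mathcal A$ of admissible sets, the minimax risk is
$$R_n(\mathcal A)=\inf_{\widehat\Omega}\ \sup_{\Omega_0\in\mathcal A}\mathsf E\,\mu(\widehat\Omega\,\Delta\,\Omega_0).$$
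The loss is the probability of misclassifying a new, exactly observed point.

We use two families.

- $\mathcal C$ consists of all convex bodies in $\Omega$. For this family we put $\beta=2$.
- $\mathcal K_\beta=\mathcal K_\beta(L)$, $\beta\ge2$, consists of the bodies in $\mathcal C$ with principal curvatures in $[1/L,L]$ whose radial function, about some interior point at distance at least $1/L$ from the boundary, has $C^\beta$ norm at most $L$.

We write $|A|$ for the Lebesgue measure and $U(y,h)$ for a closed ball. Positive constants $c,C$ may depend on $k,\beta,L,p,f$ and may change from line to line. For standard facts on convex bodies see [13].

Each family has an $\varepsilon$-net $\mathcal N$ in the Hausdorff metric, consisting of its own members, with
$$\ln \operatorname{card}\mathcal N\le C\varepsilon^{-(k-1)/\beta}.\tag{1}$$
For $\mathcal C$ this is Bronshtein's theorem [3]. For $\mathcal K_\beta$ it follows from the entropy bound for Hölder balls, applied to the radial functions [7].

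For a convex body $A$, put $A^+=A+U(0,\varepsilon)$ and $A^-=\{y:U(y,\varepsilon)\subset A\}$. For a Borel function $\theta:\Omega\to[0,1]$, let $P_\theta$ be the law of $(X,\xi)$ when the point $y$ receives the label 0 with probability $\theta(y)$. Its density on $\{\xi=0\}$ is
$$g_\theta(x)=\int\theta(y)f(x-y)\,\mu(dy).$$
The set $\mathcal P(A)=\{P_\theta:1_{A^-}\le\theta\le1_{A^+}\}$ is convex. It contains the true law whenever $\Omega_0$ is convex and within Hausdorff distance $\varepsilon$ of $A$.

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and let $H^2(A,B)$ be its infimum over $P\in\mathcal P(A)$, $P'\in\mathcal P(B)$. By the theorem on testing convex dominated hypotheses [8, Chapter 16], there is a test between $\mathcal P(A)$ and $\mathcal P(B)$ whose error probabilities are uniformly at most
$$2\exp\{-nH^2(A,B)/2\}.\tag{2}$$

Perform this test for every pair in $\mathcal N$. Let $\Lambda(A)$ be the largest value of $|A\Delta B|$ over the sets $B$ preferred to $A$, or zero if there are none. Following [2], we define the classifier by
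$$\widehat\Omega_{0,n}=\operatorname*{argmin}_{A\in\mathcal N}\Lambda(A).$$
The value of $\varepsilon$ is chosen in the next section.

## 3. Properties of the classifier

Our basic condition on the error is the following.

a) The density $f$ vanishes outside a compact set $D$ and lies between two positive constants on $D$.

We consider four types of supports.

b) $D$ is a union of closed balls of a fixed radius. This includes every compact domain with a $C^2$ boundary, convex or not.

c) $k=2$ and $D$ is an arbitrary convex body.

d) $k=3$ and $D$ is a convex polytope.

e) $f$ is constant on $D$, and $D$ is a simple convex polytope, that is, exactly $k$ edges meet at each vertex. This includes independent uniform errors in the coordinates.

Put
$$\gamma=\frac{\beta}{2(\beta+k-1)}.$$

**Theorem 3.1.** *Assume* a). *The classifier satisfies*
$$\sup_{\Omega_0\in\mathcal A}\mathsf E\,\mu(\widehat\Omega_{0,n}\Delta\Omega_0)\le C\varepsilon$$
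*in each of the following cases:*

1. *$\mathcal A=\mathcal K_\beta$, one of the conditions* b)–e) *holds, and $\varepsilon=n^{-\gamma}$;*
2. *$\mathcal A=\mathcal C$, condition* b) *holds, and $\varepsilon=n^{-1/(k+1)}$;*
3. *$\mathcal A=\mathcal K_\beta$, $D$ is an arbitrary convex body, and $\varepsilon=n^{-\beta/(2\beta+3k-4)}$.*

We may assume that $\varepsilon$ is small. By Blaschke's rolling theorem, for $B\in\mathcal K_\beta$ a ball of radius $1/L$ rolls freely inside $B^+$, and $B^+$ rolls freely inside a ball of radius $L+1$. The Gauss map of $B^+$ is bi-Lipschitz.

The proof uses two propositions. The first finds patches on which one body covers the other with a margin.

**Proposition 3.1.** *For all sufficiently small $d_0,h_0>0$ there are $c,C_1>0$ with the following property. Let $A,B\in\mathcal K_\beta$ be within Hausdorff distance $d_0$, and let $r=|A\Delta B|\ge C_1\varepsilon$. After interchanging $A$ and $B$ if necessary, there are disjoint balls $U_j=U(y_j,h_j)$ with $y_j\in\partial B^+$ and $h_j\le h_0$ such that*
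$$\{y\in U_j:\operatorname{dist}(y,B^+)\le h_j^\beta\}\subset A^-,\qquad \sum_jh_j^{\beta+k-1}\ge cr.\tag{3}$$

*Proof.* The two bodies contain a common ball of radius $1/(2L)$. Take its center as the origin, and let $\psi$ be the radial function of $A$ minus that of $B$. We have $\sup|\psi|\le Cd_0$, and the implicit function theorem gives $\|\psi\|_{C^\beta}\le C$.

About each point of the sphere where $\psi\ne0$, take the closed cap of the largest radius $\rho$ on which $\max|\psi|\ge\rho^\beta$. This radius is small, and $|\psi|\le(5\rho)^\beta$ on the concentric cap of radius $5\rho$. The interpolation inequality for Hölder norms gives $|\nabla\psi|\le C\rho^{\beta-1}$ there. Hence the original cap contains a subcap of radius $c\rho$ on which $|\psi|\ge\rho^\beta/2$.

By Vitali's lemma, we can select disjoint caps, of radii $\rho_j$, whose fivefold enlargements cover $\{\psi\neq0\}$. Thus
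$$r\le C\int|\psi|\le C\sum_j\rho_j^{\beta+k-1},\qquad\sum_j\rho_j^{k-1}\le C.$$
Fix a large constant $C_2$ and discard the caps with $\rho_j^\beta<C_2\varepsilon$. If $C_1$ is large enough, the remaining caps still satisfy $\sum\rho_j^{\beta+k-1}\ge cr$. At least half of this sum comes from subcaps on which $\psi$ has the same sign, say positive. We keep only these.

Let $y_j\in\partial B^+$ lie in the direction of the center of the $j$th subcap, and let $h_j=c'\rho_j$ with $c'$ small. Then $U_j$ lies in the cone over the subcap, so the balls are disjoint. Finally,
$$B+U(0,s)\subset(1+2Ls)B,\qquad (1-2L\varepsilon)A\subset A^-.$$
Since $\rho_j^\beta/2\ge C(\varepsilon+h_j^\beta)$ for large $C_2$ and small $c'$, the inclusion in (3) follows. □

The second proposition measures the information obtained by lowering a probe onto such a patch. For a unit vector $u$, let $z(u)$ be a point of $D$ maximizing $\langle z,u\rangle$. It is unique for almost all $u$. Let $g=g_\theta$ and $g'=g_{\theta'}$ correspond to arbitrary members of $\mathcal P(A)$ and $\mathcal P(B)$.

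**Proposition 3.2.** *Assume* a). *Let $y\in\partial B^+$ have the outer normal $u$, and let $0<m\le h/2$. Suppose that all points of $U(y,h)$ within distance $m$ of $B^+$ belong to $A^-$. Put*
$$x_s=y+z(u)-su,\qquad D_s=x_s-D,\qquad G(s)=|D_s\cap B^+|.$$
*Call $t>0$ admissible if $D_s\cap B^+\subset U(y,h/2)$ for all $s\le t$. For every admissible $t$,*
$$\int_{-m}^t\Big(\sqrt{g(x_s)}-\sqrt{g'(x_s)}\Big)^2ds\ge c\,\frac{m^2G(t)}{t+m}.\tag{4}$$

*Proof.* Replacing $t$ by a maximum point of $G$ on $[0,t]$, we may assume that $G\le G(t)$ on this interval and that $G(t)>0$. Note that $G(s)=0$ for $s\le0$.

For $-m\le s\le t$, put $s'=\min(s+m,t)$. The translate of $D_{s'}\cap B^+$ by $(s'-s)u$ lies in $D_s\cap U(y,h)$ and within distance $m$ of $B^+$. Therefore $|D_s\cap A^-|\ge G(s')$. Also $D_s\cap B^+\subset A^-$, so $\theta\ge\theta'$ on $D_s$. Consequently
$$g(x_s)-g'(x_s)\ge c\,(G(s')-G(s))_+,\qquad g'(x_s)\le CG(t).$$
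The integrand in (4) is thus at least $c\,(G(s')-G(s))_+^2/G(t)$. Since
$$\int_{-m}^t(G(s')-G(s))\,ds=mG(t),$$
the Cauchy–Schwarz inequality gives (4). □

*Proof of Theorem 3.1.* Put $q=k-1$ in cases 1 and 2, and $q=2k-3$ in case 3. In every case $n\varepsilon^{2+q/\beta}=\varepsilon^{-(k-1)/\beta}$. We shall prove that, for $A,B\in\mathcal A$,
$$H^2(A,B)\ge c\,r^{2+q/\beta}\qquad\text{if } r=|A\Delta B|\ge C_1\varepsilon.\tag{5}$$

*Step 1: inequality (5) implies the theorem.* Let $A_*\in\mathcal N$ be within Hausdorff distance $\varepsilon$ of $\Omega_0$, so that $|A_*\Delta\Omega_0|\le C\varepsilon$. If $A_*\ne\widehat\Omega_{0,n}$, one of these two sets is preferred to the other. Hence
$$|\widehat\Omega_{0,n}\Delta A_*|\le\max\{\Lambda(\widehat\Omega_{0,n}),\Lambda(A_*)\}=\Lambda(A_*).$$
By (1), (2) and (5), for $\lambda\ge C_1$,
$$\mathsf P(\Lambda(A_*)\ge\lambda\varepsilon)\le2\exp\{(C-c\lambda^{2+q/\beta})\,\varepsilon^{-(k-1)/\beta}\}.$$
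Integration in $\lambda$ gives $\mathsf E\Lambda(A_*)\le C\varepsilon$.

*Step 2: a bound from the supports.* Put
$$\nu(s)=\inf_u\mathsf P\big(\langle Z,u\rangle>\langle z(u),u\rangle-s\big).$$
For $s\le1$ we have $\nu(s)\ge cs^{(k+1)/2}$ under b), and $\nu(s)\ge cs^k$ for convex $D$. The density $g'$ vanishes outside $B^++D$. Separating a point $y$ from $B^+$ by a hyperplane, we obtain
$$H^2(A,B)\ge\int_{A^-}\nu(\operatorname{dist}(y,B^+))\,\mu(dy).\tag{6}$$

In case 2 we may assume that $|A\setminus B|\ge r/2$. An inner or outer boundary layer of width $s\le1$ of a convex body in $\Omega$ has volume at most $Cs$. So a part of $A^-$ of volume at least $r/4$ lies at distance at least $cr$ from $B^+$. Now (6) gives $H^2(A,B)\ge cr^{(k+3)/2}$, which is (5).

In cases 1 and 3, inequality (6) and the inner rolling ball give $H^2(A,B)\ge c$ if the Hausdorff distance between $A$ and $B$ exceeds $d_0$. We may therefore use Proposition 3.1.

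Let $N_j$ be the set of outer normals of $B^+$ at the points of $\partial B^+\cap U(y_j,h_j/2)$. These sets are disjoint and have spherical measure at least $ch_j^{k-1}$. In Steps 3 and 4 we show that
$$\int(\sqrt g-\sqrt{g'})^2dx\ge c\sum_jh_j^{2\beta+q}\int_{N_j}\pi(u)\,du,\tag{7}$$
where the weight $\pi$ depends only on $D$ and $\int\pi^{-a}du<\infty$ for all $0<a<1$.

This suffices. Put $m(u)=h_j^\beta$ on $N_j$ and $m(u)=0$ elsewhere, and let $\sigma=2+q/\beta>2$. By (3) and Hölder's inequality,
$$cr\le\int m\le\Big(\int m^\sigma\pi\Big)^{1/\sigma}\Big(\int\pi^{-1/(\sigma-1)}\Big)^{1-1/\sigma}.$$
The last factor is finite, so (7) implies (5).

*Step 3: proof of (7) in case 3 and under* b), c), d). Write $B^+=B'+U(0,1/L)$ with $B'$ convex, and put $K=B'+\operatorname{conv}D$. Let $y(u)$ be the point of $\partial B^+$ with normal $u$, and let $x_s(u)=y(u)+z(u)-su$.

The map that sends $x$ to $x$ minus its metric projection on $K$ is 1-Lipschitz, so it does not increase volume. It sends $x_s(u)$ to $(1/L-s)u$. Passing to polar coordinates, we get, for every Borel $F\ge0$,
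$$\int F(x)\,dx\ge c\int du\int_{|s|\le1/(2L)}F(x_s(u))\,ds.\tag{8}$$

For $u\in N_j$, apply Proposition 3.2 at $y=y(u)$ with $h=h_j/2$ and $m=h_j^\beta$. The set $D_s\cap B^+$ lies in a cap of $B^+$ of depth $s$, and hence in $U(y,C\sqrt s)$. Thus $t=ch^2$ is always admissible. Since $m\le Ch^2$, inequalities (4) and (8) reduce (7) to finding an admissible $t\ge ch^2$ with
$$G(t)/t\ge ch^q\pi(u).\tag{9}$$

Under b), take $t=ch^2$. The set $D_t\cap B^+$ contains the intersection of two balls of fixed radii that overlap to depth $t$. Hence $G(t)\ge ct^{(k+1)/2}$, and (9) holds with $q=k-1$ and $\pi=1$.

For convex $D$, take the largest admissible $t$. Then $ch^2\le t\le h/2$, and the convex set $D_t\cap B^+$ reaches the sphere $\partial U(y,h/2)$. Contract $D_t$ towards its tip $y-tu$ with ratio $t/\operatorname{diam}D$. The image lies in $U(y-tu,t)\subset B^+$, so $D_t\cap B^+$ contains a ball of radius $ct$ within distance $2t$ of $y$. Taking the convex hull of this ball and a point on the sphere gives $G(t)\ge cht^{k-1}$. Therefore
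$$G(t)/t\ge cht^{k-2}\ge ch^{2k-3}.\tag{10}$$
This settles case 3. It also settles c), because $2k-3=k-1$ for $k=2$.

Under d), let $\pi(u)=\min|\langle e,u\rangle|$ over the unit edge directions $e$ of $D$. A cap of depth $s$ of the tangent cone at the tip lies within distance $s/\pi(u)$ of the tip. Hence $t\ge ch\pi(u)$, and the first inequality in (10) gives (9) with $q=2$.

*Step 4: proof of (7) under* e). We invert the convolution from a corner, as in [1, 15]. Fix $j$ and write $h=h_j$. Let $u_j$ be the normal at $y_j$, and let $z_j$ be a vertex of $D$ maximizing $\langle z,u_j\rangle$.

The set $z_j-D$ lies in a cone generated by linearly independent unit vectors $e_1,\dots,e_k$ with $\langle e_i,u_j\rangle\ge0$. It coincides with this cone in a ball $U(0,d_1)$, where $d_1$ depends only on $D$.

Let $w\ge0$ be a smooth function supported in $U_j$ and equal to 1 on $U(y_j,h/2)$, obtained by rescaling a fixed function. Put
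$$\varphi(x)=(\partial_{e_1}\cdots\partial_{e_k}w)(x-z_j).$$
Then $|\varphi|\le Ch^{-k}$, and
$$\int\varphi(x)1_D(x-y)\,dx=|\det(e_1,\dots,e_k)|\,w(y),\qquad y\in A^+\cup B^+.\tag{11}$$
For $|y-y_j|\le d_1/2$, this follows by integrating along the edges of the cone. For the other $y\in A^+\cup B^+$, the outer rolling ball gives $\langle y-y_j,u_j\rangle<-h$, provided $d_0$ and $h_0$ are small. Both sides of (11) then vanish.

By (3), $\theta\ge\theta'$ on $U_j$. Moreover $\theta-\theta'=1$ on a part of $U(y_j,h/2)$ of volume at least $ch^{\beta+k-1}$. So (11) yields
$$\int\varphi\,(g-g')\,dx\ge ch^{\beta+k-1}.$$

Let $x\in U_j+z_j$. A point $x-z_j+\sum\lambda_ie_i$ of $B^+$ with all $\lambda_i\ge0$ satisfies $\lambda_i\langle e_i,u_j\rangle\le h$ and $\lambda_i\le C$. Therefore
$$g'(x)\le Ch^k/\pi_j,\qquad \pi_j=\prod_i(\langle e_i,u_j\rangle+h).$$
Let $H_j^2$ be the integral of $(\sqrt g-\sqrt{g'})^2$ over $U_j+z_j$. Using
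$$|g-g'|\le2\sqrt{g'}\,|\sqrt g-\sqrt{g'}|+(\sqrt g-\sqrt{g'})^2,$$
we obtain
$$ch^{\beta+k-1}\le H_j\pi_j^{-1/2}+h^{-k}H_j^2.$$
It follows that $H_j^2\ge ch^{2\beta+2k-2}\pi_j$.

Let $\pi(u)$ be the minimum of $\prod_i|\langle e_i,u\rangle|$ over the vertices of $D$. This weight has the required integrability, and $\pi(u)\le C\pi_j$ on $N_j$. The sets $U_j+z_j$ overlap at most as many times as $D$ has vertices. Summing over $j$ proves (7). □

We now show that these rates cannot be improved. In the remaining theorems $L$ is sufficiently large. Since $\mathcal K_2\subset\mathcal C$, the lower bounds with $\beta=2$ apply to $\mathcal C$ as well.

All the lower bounds use one construction. Take orthogonal coordinates $y=(y',y_k)$ with the origin at the center of $\Omega$. Let $\Omega_*$ be a small smooth convex body with positive curvature and $0\in\partial\Omega_*$, given near 0 by $y_k\le b(y')$. We call $y_k-b(y')$ the *height* of $y$.

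Let $Q\subset\mathbb R^{k-1}$ be a small fixed cube about 0, and let $\chi\ge0$ be a smooth cutoff function equal to 1 on $Q$. Divide $Q$ into $M\asymp h^{-(k-1)}$ cubes $Q_j$ of side $h$. Fix a nonzero smooth function
$$\psi(y')=\psi^{(1)}(y_1)\,\psi^{(2)}(y_2,\dots,y_{k-1}),\qquad|\psi|\le1,$$
supported inside the unit cube, with $\int\psi^{(1)}(t)\,dt=\int t\psi^{(1)}(t)\,dt=0$. Let $\psi_j$ be its copy on $Q_j$, obtained by translating and rescaling the argument. Put
$$\delta=c_1h^\beta,\qquad V=\delta h^{k-1},\qquad\text{so that } MV\asymp\delta.$$

For $\omega\in\{-1,1\}^M$, move the boundary of $\Omega_*$ to the height $s\chi+\delta\sum_j\omega_j\psi_j$. If $c_1$ and $s_0$ are small and $|s|\le s_0$, the resulting body belongs to $\mathcal K_\beta$.

Let $g_\omega$ be the corresponding density on $\{\xi=0\}$, and let $\omega^j$ be $\omega$ with the $j$th sign reversed. The function $\Delta_j=|g_\omega-g_{\omega^j}|$ does not depend on $\omega$, and $\Delta_j\le CV$ for bounded $f$. With $\omega$ uniformly distributed, put
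$$W_0(x)=\mathsf E_\omega\sum_j\Big(\sqrt{g_\omega(x)}-\sqrt{g_{\omega^j}(x)}\Big)^2,$$
and define $W_1$ in the same way for class 1.

Assouad's argument [14] bounds the risk below by $cV$ times the sum over $j$ of the averaged squared Hellinger affinities of the samples. By Jensen's inequality,
$$R_n(\mathcal K_\beta)\ge c\delta\,(1-\overline H^2/2)^{2n},\qquad \overline H^2=\frac1M\int(W_0+W_1)\,dx.\tag{12}$$

**Theorem 3.2.** *For every bounded density $f$ with bounded support and all $n\ge2$,*
$$R_n(\mathcal K_\beta)\ge c\,(n\ln n)^{-\gamma}.$$

*Proof.* Fix $x$. Let $a_j^\pm\le CV$ be the contribution to $g_\omega(x)$ of the region that belongs to class 0 when $\omega_j=\pm1$ but not for the opposite sign. Then
$$\big(\sqrt{g_\omega}-\sqrt{g_{\omega^j}}\big)^2\le\frac{(a_j^+-a_j^-)^2}{\max(g_\omega,g_{\omega^j})}\le CV\Big(\frac{a_j^{\omega_j}}{g_\omega}+\frac{a_j^{-\omega_j}}{g_{\omega^j}}\Big),$$
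where $0/0=0$. Since $\sum_ja_j^{\omega_j}\le g_\omega$, summing and averaging gives
$$W_0(x)\le CV.\tag{13}$$

Let $G_s(x)$ be the density of class 0 for the boundary at the height $s\chi$. It increases with $s$, and $g_\omega\ge G_{s-\delta}$. Moreover $\sum_j\Delta_j\le I$, where $I=G_{s+\delta}-G_{s-\delta}$. Hence $W_0\le I$ and $W_0\le CVI/G_{s-\delta}$. Together with (13), this gives
$$W_0\le CV\min\Big(1,\frac I{G_{s-\delta}+V}\Big)\le CV\ln\frac{G_{s+\delta}+V}{G_{s-\delta}+V}.$$

The integral of the logarithm over $|s|\le s_0$ telescopes and is at most $C\delta\ln(1/V)$. The same argument applies to $W_1$, and both functions vanish for $x$ outside a bounded set. So $\overline H^2\le CV^2\ln(1/V)$ for some $s$. Take $V\asymp(n\ln n)^{-1/2}$ in (12), and note that $\delta\asymp V^{2\gamma}$. □

For exact rates we add a regularity condition.

f) $D$ is convex, $f$ is Lipschitz on $D$, and $p$ is Lipschitz on $\Omega$.

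From now on $s=0$. The next proposition shows that only nearly tangent probes can contribute more than $CV^2h$.

**Proposition 3.3.** *Assume* a) *and* f), *and let $\Omega_*$ be sufficiently small. Then*
$$\int\Delta_j^2\,dx\le CV^2h.\tag{14}$$
*Suppose also that $D$ has a unique support point $z_0$ in the direction of the outer normal of $\Omega_*$ at 0. For every neighborhood $O$ of $z_0$, the cube $Q$ can be chosen so that, for small $h$,*
$$\overline H^2\le CV^2h+\fr1M\int_OW_0\,dx.\tag{15}$$

*Proof.* Let $E_j$ be the set of points over $Q_j$ with height in $[-\delta,\delta]$. If $x-D$ misses $E_j$, then $\Delta_j(x)=0$. Since $\int\psi_j=0$, condition f) gives
$$\Delta_j(x)\le CVh\qquad\text{if }E_j\subset x-D.\tag{16}$$
The remaining $x$ form a set of measure at most $Ch$. This proves (14).

If $x-D$ meets $E_j$, then $|(x-D)\cap\Omega|$ exceeds a positive constant depending only on $D$. As $\Omega_*$ is small, the density of class 1 at $x$ is bounded below. So $W_1$ contributes at most $CV^2h$.

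Any translate $x-D$ that contains 0 and misses the interior of $\Omega_*$ is separated from $\Omega_*$ by the tangent plane at 0. This forces $x=z_0$. By compactness, if $Q$ and $h$ are small, then $g_\omega(x)\ge c$ whenever $x\notin O$ and $x-D$ meets some $E_j$. Now (14) gives (15). □

**Theorem 3.3.** *Assume* a) *and* f). *If $D$ satisfies* b), *or is a polytope, or if $k=2$, then $R_n(\mathcal K_\beta)\ge cn^{-\gamma}$.*

*Consequently, under* a), f) *and any one of* b)–e),
$$R_n(\mathcal K_\beta)\asymp n^{-\beta/(2(\beta+k-1))}.$$
*Under* a), b) *and* f) *we also have $R_n(\mathcal C)\asymp n^{-1/(k+1)}$.*

*Proof.* Let $z_0\in D$ be farthest from some interior point of $D$, and direct the $k$th axis from that point to $z_0$. Then $z_0$ is the unique support point in this direction. Near 0, the set $z_0-D$ is the epigraph of a Lipschitz convex function $\zeta$. Extend $\zeta$ to $\mathbb R^{k-1}$ with these two properties.

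Take $b(y')=-\kappa|y'|^2/2$ with a constant $\kappa>0$, and let $O$ be a small neighborhood of $z_0$. For $x=z_0+(x',x_k)\in O$, put
$$\Phi(y')=\zeta(y'-x')-b(y'),\qquad S_t=\{\Phi\le\min\Phi+t\}.$$
Let $w(t)$ be the inradius of the convex set $S_t$. With $t=-x_k-\min\Phi$, the section of $x-D$ at the height $v$ is $S_{t+v}$, and $dx=dx'\,dt$.

We have $W_0=0$ for $t<-\delta$. By (13), the range $-\delta\le t\le2\delta$ contributes at most $CV\delta$ to $\int_OW_0$.

Let $t>2\delta$. For $0<\lambda<1$, the set $S_{\lambda t}$ contains a homothetic copy of $S_t$ with ratio $\lambda$. Also $S_{t+\delta}$ lies in a slab of width $Cw$, where $w=w(t)$. Hence
$$g_\omega\ge ct|S_t|,\qquad\sum_j\Delta_j\le C\delta|S_t|,\qquad\max_j\Delta_j\le CV\min(1,w/h).$$

Suppose that $w\ge h$. The cubes that meet $S_{t+\delta}$ without lying in $S_{t-\delta}$ are contained in a homothetic copy of $S_{t+\delta}$ with ratio $1+Ch/w$. They miss the interior of a copy of $S_{t-\delta}$ with ratio $(1-Ch/w)_+$. Their total measure is therefore at most $C|S_t|(h/w+\delta/t)$. Using (16) for the cubes inside $S_{t-\delta}$, we get
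$$\sum_j\Delta_j\le C\delta|S_t|\,(h/w+\delta/t+h).$$

In both cases, $w\ge h$ and $w<h$, it follows that
$$W_0\le\frac{CV\delta}t\Big(\min\Big(\frac wh,\frac hw\Big)+\frac\delta t+h\Big).$$
By (15),
$$\overline H^2\le CV^2(1+J),\qquad J=\int dx'\int_0^{t_0}\min\Big(\frac{w(t)}h,\frac h{w(t)}\Big)\frac{dt}t,\tag{17}$$
where $t_0$ and the range of $x'$ are small and fixed. We show that $J\le C$.

Under b), the function $\Phi-\min\Phi$ is comparable with the squared distance from its minimum point, so $w(t)\asymp\sqrt t$. For a polytope it is comparable with $|y'-x'|$, so $w(t)\asymp t$. In both cases $J\le C$.

For a general plane body, $w$ need not behave like a power, and we use the integration over $x'$. Up to a translation and an additive constant, $\Phi$ equals $\Psi(z)-\lambda z$, where $\Psi(z)=\zeta(z)+\kappa z^2/2$ and $\lambda=-\kappa x'$. Let $T(\lambda,l)$ be the value of $t$ at which $S_t$ has length $l$. Split the inner integral in (17) according to $2^ih\le2w(t)<2^{i+1}h$. The resulting weights $2^{-|i|}$ are summable, so it suffices to prove that
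$$\int_{-1}^1\ln\frac{T(\lambda,2l)}{T(\lambda,l)}\,d\lambda\le C,\qquad0<l\le1.\tag{18}$$

Let $\lambda_i$ be the right derivative of $\Psi$ at $il/4$. For $\lambda_i<\lambda<\lambda_{i+1}$, the minimum point of $\Psi(z)-\lambda z$ lies in $[il/4,(i+1)l/4]$. A sublevel interval of length $l$ extends at least $l/4$ beyond this segment on one side. Thus
$$T(\lambda,l)\ge\tfrac l4\min(\lambda-\lambda_i,\ \lambda_{i+1}-\lambda).$$
Moving a distance $2l$ to the right of the minimum point gives
$$T(\lambda,2l)\le2l(\lambda_{i+9}-\lambda_i).$$
So the integral of the logarithm over $(\lambda_i,\lambda_{i+1})$ is at most $C(\lambda_{i+9}-\lambda_i)$. Sum over the intervals meeting $[-1,1]$. The sum telescopes, and all the $\lambda_i$ involved are bounded because $\zeta$ is Lipschitz. This proves (18).

Thus $\overline H^2\le CV^2$ in all cases. Taking $V\asymp n^{-1/2}$ in (12) gives the lower bound, and Theorem 3.1 gives the matching upper bounds. □

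Our last result shows that neither the restriction on the shape of $D$ nor the exactness of the labels can be dropped.

**Theorem 3.4.**

1. *Let $k=3$, let $\mu$ be the Lebesgue measure, and let the error be uniform on a solid right circular cylinder. Then*
$$R_n(\mathcal K_\beta)\asymp n^{-\beta/(2\beta+5)}.$$
*Thus the bound in case 3 of Theorem 3.1 is attained for $k=3$.*

2. *Assume* a) *and* f). *If each label is reversed independently with a fixed probability in $(0,1/2)$, then the minimax risk over $\mathcal K_\beta$ is at least $cn^{-\beta/(2\beta+2k-1)}$, where $c$ also depends on this probability.*

*Proof.* We begin with the second assertion. Each class density is now at least a fixed multiple of the density of $X$. The latter is bounded below wherever some $\Delta_j\ne0$. So (14) gives
$$\overline H^2\le CV^2h\asymp h^{2\beta+2k-1},\tag{19}$$
and (12) proves the assertion.

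For the first assertion, the upper bound is case 3 of Theorem 3.1. It remains to prove (19) for the cylinder with exact labels.

Choose the coordinates and a point $z_0$ on the rim so that, near 0, the probe $z_0+(x_1,x_2,x_3)-D$ is
$$\{y_2\ge x_2,\quad y_3\ge x_3+\zeta(y_1-x_1)\},\qquad\zeta(t)=\rho-\sqrt{\rho^2-t^2}.$$
Here $\rho$ is the radius of the cylinder. Take $b(y')=-y_2-\kappa|y'|^2/2$. Then $z_0$ is the unique support point in the normal direction $(0,1,1)$, so Proposition 3.3 applies. It suffices to bound the integral of $(\sqrt{g_\omega}-\sqrt{g_{\omega^j}})^2$ over a small neighborhood $O$ by $CV^2h=C\delta^2h^5$.

The section of the probe at the height $v$ is the lens
$$\{x_2\le y_2\le\phi(y_1,v)\},\qquad\text{where}\quad\phi+\tfrac\kappa2\phi^2=v-x_3-\zeta(y_1-x_1)-\tfrac\kappa2y_1^2.$$
Here $\partial_v\phi\asymp1$ and $-\partial_1^2\phi\asymp1$. Let $y_*$ maximize $\phi(\cdot,0)$, and put $t=\phi(y_*,0)-x_2$.

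Fix a large constant $C_3$. For $t>C_3\delta$, the sections with $|v|\le\delta$ have length of order $\sqrt t$ and thickness of order $t$, and $g_\omega\ge ct^{5/2}$. We take $c_1$ so small that $C_3\delta\le h^2$.

Let $(a_1,a_2)$ be the center of $Q_j$, and put $\eta=\phi(a_1,0)-x_2$. Both $(y_*,x_2,t)$ and $(y_*,x_2,\eta)$ are uniformly bi-Lipschitz coordinates on $O$.

First let $t\le h^2$. Then $\Delta_j\ne0$ requires $t\ge-C\delta$ and $|y_*-a_1|+|x_2-a_2|\le Ch$.

- For $t\le C_3\delta$, the integrand is at most $\Delta_j\le C\delta^{5/2}$. The contribution is at most $Ch^2\delta^{7/2}\le C\delta^2h^5$.
- For $C_3\delta<t\le h^2$, we have $\Delta_j\le C\delta t^{3/2}$. The integrand is at most $\Delta_j^2/g_\omega\le C\delta^2\sqrt t$, and the contribution is again at most $C\delta^2h^5$.

Now let $\tau<t\le2\tau$, where $\tau=2^ih^2\le1$ and $i\ge0$. If $\Delta_j\neq0$, then $|y_*-a_1|\le C\sqrt\tau$, $|\eta|\le C\tau$, and $|\partial_1\phi|\le C\sqrt\tau$ over $Q_j$. For a large constant $C_4$, we have $\Delta_j=0$ when $\eta<-C_4h\sqrt\tau$. Two cases remain.

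*The cube is near a tip of the lens: $|\eta|\le C_4h\sqrt\tau$.* Over $Q_j$ the lens has thickness at most $Ch\sqrt\tau$, so $\Delta_j\le CV\sqrt\tau$. Also $\Delta_j\ne0$ requires $|x_2-a_2|\le Ch$. These $x$ form a set of measure at most $Ch^2\tau$, and their contribution is at most $CV^2h^2\tau^{-1/2}$.

*The cube is away from the tips: $\eta>C_4h\sqrt\tau$.* Over $Q_j$ the indicator of the lens equals $1_{\{y_2\le\phi\}}-1_{\{y_2<x_2\}}$. The second term contributes nothing to $\Delta_j$, because $\int\psi^{(1)}=0$. For the same reason, the first contributes nothing unless $|\phi(a_1,0)-a_2|\le Ch$. This confines $x$ to a set of measure at most $Ch\tau^{3/2}$.

On this set, replace $\phi(y_1,v)$ by the tangent line to $\phi(\cdot,0)$ at $a_1$. This changes $\phi$ by $O(h^2)$ and $\Delta_j$ by $O(Vh)$. The line has a slope $\alpha=O(\sqrt\tau)$. Its contribution to $\Delta_j$ is at most
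$$CV\sup_a\Big|\int\psi^{(1)}(z)\,F(a+\alpha z)\,dz\Big|\le CV\alpha^2,$$
where $F$ is a primitive of $\psi^{(2)}$ and we used the two vanishing moments of $\psi^{(1)}$. Thus $\Delta_j\le CV(\tau+h)$, and this case contributes at most $CV^2h(\tau+h^2/\tau)$.

Summing the two contributions over the dyadic values $h^2\le\tau\le1$ gives $CV^2h$. This proves (19). □

Some questions remain open. For a general convex support in dimension $k\ge3$, Theorems 3.1 and 3.2 place the exponent of the risk between $\beta/(2\beta+3k-4)$ and $\beta/(2\beta+2k-2)$. Both ends are attained for $k=3$, but we do not have a formula covering every $D$. We have not treated partitions in which neither class is convex, where a probe may be unable to touch part of the boundary. Finally, our classifier searches an exponentially large net, and we make no claim about its computational efficiency.

## Bibliography

1. M. Benešová, B. van Es, and P. Tegelaar, *Bivariate uniform deconvolution*, preprint, 2011.
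2. L. Birgé, *Approximation dans les espaces métriques et théorie de l'estimation*, Z. Wahrsch. Verw. Gebiete **65** (1983), 181–237.
3. E. M. Bronshtein, *ε-entropy of convex sets and functions*, Siberian Math. J. **17** (1976), 393–398.
4. V.-E. Brunel, *Adaptive estimation of convex and polytopal support*, arXiv:1309.6602.
5. V.-E. Brunel, J. M. Klusowski, and D. Yang, *Estimation of convex supports from noisy measurements*, Bernoulli **27** (2021); arXiv:1804.09879.
6. C. R. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman, *The geometry of nonparametric filament estimation*, J. Amer. Statist. Assoc. **107** (2012), 788–799.
7. A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*, Springer, New York, 1993.
8. L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, New York, 1986.
9. S. Loustau and C. Marteau, *Minimax fast rates for discriminant analysis with errors in variables*, Bernoulli **21** (2015); arXiv:1201.3283.
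10. S. Loustau and C. Marteau, *Noisy classification with boundary assumptions*, arXiv:1307.3369.
11. E. Mammen and A. B. Tsybakov, *Asymptotical minimax recovery of sets with smooth boundaries*, Ann. Statist. **23** (1995), 502–524.
12. A. Ramdas, B. Poczos, A. Singh, and L. Wasserman, *An analysis of active learning with uniform feature noise*, arXiv:1505.04215.
13. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge, 2014.
14. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
15. B. van Es, *Combining kernel estimators in the uniform deconvolution problem*, Statist. Neerlandica **65** (2011), 275–296.
16. B. A. Zalessky and P. V. Lukashevich, *A Bayesian classifier*, Theory Probab. Math. Statist. **78** (2009), 23–35.
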